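\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Dval}{\mathcal{D}_{\mathrm{val}}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\title{Counting the Test Point: A Short Proof of the\\ Predict-then-Calibrate Generalization Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In contextual linear programming, a decision must be made from covariates before the cost vector is seen. Sun, Liu and Li showed that an arbitrary cost predictor, corrected by a kernel average of its residuals on $T$ validation samples, gives a distributionally robust decision with regret $O(T^{-s/(2s+2d)}\log T)$. Here $d$ is the dimension of the covariates and $s$ is the H\"older exponent of the mean residual. We give a short, self-contained proof of this bound for the same algorithm, including its explicit constants. The idea is to count the test covariate together with the validation covariates. If each point is charged the reciprocal of the number of points in its grid cell, the charges add up to the number of occupied cells. This identity replaces the density estimates and sample-count concentration of the original proof, as well as the binomial estimates of the textbook analysis of kernel regression. What remains is one variance computation and Markov's inequality. The argument applies at every sample size and needs no density for the covariates.
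\end{abstract}

\section{Introduction}

A contextual linear program (LP) has an unknown cost vector that is correlated with observed covariates \citep{bertsimas2020,elmachtoub2022}. The predict-then-calibrate approach of \citet{sun2023} takes a cost predictor as given and studies its errors on held-out data. Their main theorem, Proposition~4 of that paper, says that a distributionally robust optimization (DRO) algorithm built in this way has vanishing regret, at an explicit rate, even when the predictor is misspecified. Its proof occupies their Appendix~C and is the subject of this paper. (Their coverage guarantee, Proposition~1, is the usual split conformal argument, and we do not revisit it.)

This paper contributes the following.
\begin{itemize}
\item First, we prove the bound from one counting identity and one second moment. We never estimate the probability mass of a neighborhood or use the distribution of the number of samples in it.
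\item Second, we obtain the theorem for the original algorithm and bandwidth, with constants no larger than the original ones, and without its density assumptions. The same inequality at another bandwidth gives the classical regression rate $T^{-s/(2s+d)}$.
\end{itemize}
Three lines of earlier work are relevant, and our proof borrows from each.

\textbf{Kernel methods in contextual optimization.} The algorithm, and the reduction from regret to estimation error, are taken from \citet{sun2023}. Weighting past samples by a kernel \citep{nadaraya1964,watson1964} also underlies \citet{bertsimas2020} and the Wasserstein DRO model of \citet{wang2021}. \citet{wang2024} prove a finite-sample suboptimality bound for general losses by Hoeffding's inequality and the binomial generating function. Their bound holds at a fixed covariate and is logarithmic in the confidence parameter. It assumes a density bounded away from zero, which is not available here.

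\textbf{Distribution-free regression.} The closest earlier proof, and the simplest route to the theorem that we know of in the literature, is that of \citet[Theorem~5.2]{gyorfi2002}. It treats the uniform kernel and a scalar Lipschitz regression function, with no density assumption, and it adapts routinely to the present setting. Thus neither the faster rate nor the removal of the density is new as a fact about kernel regression. We keep the bias--variance split of that proof and replace its other three steps; see Section~\ref{sec:value}.

\textbf{Leave-one-out arguments.} Exchanging the test point with a sample point is a classical device, used for local averaging by \citet{stone1977}. \citet{forster2002} use it to bound the expected leverage of a test point in linear regression, and \citet{yang2023} carry their estimator over to series regression. Our cell count is this leverage bound in the special case where the features are cell indicators. It is also the equality case of the Caro--Wei inequality \citep{caro1979,wei1981}. Recently, \citet{bressan2026} analyzed neighborhood averages on directed graphs by a leave-one-out argument, a bound of Caro--Wei type, and a dyadic decomposition of neighborhood masses. We claim no novelty for the identity itself. Our point is that it is the only fact about the sampling of the covariates that the theorem requires.

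\section{Problem Setup}

Let $(c_t,A_t,b_t,z_t)$, $t=0,1,\dots,T$, be i.i.d.\ copies of $(c,A,b,z)$, where $c\in\mathbb{R}^n$ is a cost vector, $(A,b)$ describes linear constraints, and $z\in\mathbb{R}^d$ is a covariate. Samples $1,\dots,T$ form the validation set $\Dval$. Sample $0$ is the test instance. Its cost is hidden, and its feasible polyhedron, determined by $(A_0,b_0)$, is denoted by $\mathcal{X}$.

A predictor $\hat f:\mathbb{R}^d\to\mathbb{R}^n$ has been trained on separate data and is regarded as fixed. Its residual and mean residual are
\[
r\coloneqq c-\hat f(z),\qquad \mu(z)\coloneqq\E[r\mid z].
\]
Put $\bar c\coloneqq\E[c_0\mid z_0]=\hat f(z_0)+\mu(z_0)$, and let $x^*$ minimize $\bar c^\top x$ over $\mathcal{X}$. The regret of a decision $\hat x\in\mathcal{X}$ is
\[
\Reg\coloneqq\bar c^\top(\hat x-x^*).
\]
This is the quantity that \citet{sun2023} write as $\E[c^\top(\hat x(z_0)-x^*(z_0))\mid z_0]$.

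\begin{assumption}\label{as:data}
Almost surely, $z\in[0,1]^d$, $r\in[-1,1]^n$, and $\mathcal{X}$ is a nonempty subset of the Euclidean unit ball. There are $L\ge0$ and $s>0$ such that $\|\mu(z)-\mu(z')\|_2\le L\|z-z'\|_2^s$ for all $z,z'$.
\end{assumption}

\begin{assumption}\label{as:kernel}
For some $0<b_r\le b_R$ and $0<\rho\le1\le R$, the kernel $K$
\begin{enumerate}
\item[(a)] takes values in $\{0\}\cup[b_r,b_R]$ and vanishes outside $[-R,R]^d$;
\item[(b)] is positive on $[-\rho,\rho]^d$.
\end{enumerate}
We write $\kappa\coloneqq b_R/b_r\ge1$.
\end{assumption}

Assumptions~\ref{as:data} and~\ref{as:kernel}(a) are among the hypotheses of \citet{sun2023}. They also ask for a conditional density of $r$, and for a $C^1$ density of $z$ bounded by some $\bar p\ge1$. We use neither. Assumption~\ref{as:kernel}(b) is not printed there, but the proof of their Lemma~1 takes $K$ to be positive on all of $[-R,R]^d$, so their setting has $\rho=1$. Appendix~\ref{app:kernel} covers the kernels that satisfy only the printed hypothesis.

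\section{Distributionally Robust Contextual LP}\label{sec:dro}

Algorithm~\ref{alg} is Algorithm~4 of \citet{sun2023}. We add only the convention $\hat r=0$ for the case in which their weights are undefined. Ties in the minimization are broken in any measurable way.

\begin{algorithm}[ht]
\caption{DRO with kernel-averaged residuals \citep{sun2023}}\label{alg}
\begin{algorithmic}[1]
\State Input: $\Dval$, predictor $\hat f$, bandwidth $h>0$, radius $\varepsilon\ge0$, test instance $(z_0,\mathcal{X})$
\State For $t=1,\dots,T$, compute $r_t=c_t-\hat f(z_t)$ and $K_t=K((z_t-z_0)/h)$
\State If every $K_t$ is zero, set $\hat r=0$. Otherwise set $w_t=K_t/\sum_{j=1}^TK_j$ and $\hat r=\sum_{t=1}^Tw_tr_t$
\State Output: a solution $\hat x$ of
\[
\min_{x\in\mathcal{X}}\ \max_{\|r'-\hat r\|_2\le\varepsilon}\ (\hat f(z_0)+r')^\top x
\]
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm Analysis}

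For $\delta\in(0,1)$, define
\[
M\coloneqq\Big\lceil\frac1{\rho h}\Big\rceil^d,\qquad
\beta\coloneqq L(\sqrt d\,Rh)^s,\qquad
v\coloneqq\frac{2\kappa nM}{T+1},\qquad
\varepsilon^*\coloneqq\beta+\sqrt{v/\delta}.
\]
Here $M$ counts the cells of a grid, $\beta$ bounds the bias, and $v$ bounds the second moment of the remaining error.

\begin{proposition}\label{prop:main}
Let Assumptions~\ref{as:data} and~\ref{as:kernel} hold, and let $T\ge1$, $h>0$, $\varepsilon\ge0$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$ over $\Dval$ and the test instance,
\[
\|\hat r-\mu(z_0)\|_2\le\varepsilon^*\qquad\text{and}\qquad\Reg\le\varepsilon+2\varepsilon^*.
\]
\item[(b)] With probability at least $1-\delta$ over $\Dval$, we have $\E[\Reg\mid\Dval]\le\varepsilon+2\varepsilon^*$.
\end{enumerate}
\end{proposition}

The complete proof is in Appendix~\ref{app:main}. Part (a) concerns the realized test instance, and part (b) averages over it. To compare constants with the original statement, put
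\[
B_\nu\coloneqq\kappa\left(\frac{16L\bar p\,d^{s/2}R^s}{\delta}+\frac{32\sqrt\nu}{\sqrt\delta}\right)T^{-\frac{s}{2s+2d}}\log T,\qquad \nu\in\{1,n\},
\]
where for us $\bar p$ may be any number that is at least $1$. \citet{sun2023} bound the estimation error by $B_n$ (their Proposition~6), and the explicit form of their Proposition~4 bounds the regret by $2B_1$. Both follow by substituting their bandwidth.

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:data} and~\ref{as:kernel} hold, and let $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Take $h=T^{-1/(2s+2d)}$ and $\nu\in\{1,n\}$, and let $T$ be so large that $n(2h/\rho)^d\le\nu$. For every $\varepsilon\in[0,B_\nu]$, with probability at least $1-\delta$,
\[
\|\hat r-\mu(z_0)\|_2\le B_\nu\qquad\text{and}\qquad
\Reg\le2B_\nu=O\big(T^{-\frac{s}{2s+2d}}\log T\big).
\]
\item[(b)] Take $h=T^{-1/(2s+d)}$ and $\varepsilon\in[0,\varepsilon^*]$. For every $T\ge1$, with probability at least $1-\delta$,
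\[
\Reg\le3\Big(Ld^{s/2}R^s+\sqrt{2\kappa n(2/\rho)^d/\delta}\Big)\,T^{-\frac{s}{2s+d}}.
\]
\end{enumerate}
Both regret bounds also hold with $\E[\Reg\mid\Dval]$ in place of $\Reg$.
\end{corollary}

Part (a) is the theorem of \citet{sun2023}. It covers every radius from the plug-in choice $\varepsilon=0$ up to the error bound. The original proof also needs $T$ to be large: its Lemma~1 requires at least $h\le\delta/8$. For $\nu=n$ and $\rho=1$, our condition is only $h\le1/2$. The factor $\sqrt n$ is dropped between their Propositions~6 and~4. The case $\nu=1$ shows that the bound as printed is nevertheless true once $T$ is large in terms of $n$, and Appendix~\ref{app:n} shows that some such restriction is necessary.

\subsection{Value of Counting the Test Point}\label{sec:value}

Let $J$ be the number of validation samples with $K_t>0$. The difficulty of the theorem is that $J$ can be small, or zero, when $z_0$ falls in a region of low probability.

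\textbf{The earlier arguments.} \citet{sun2023} discard the region of low density and use a Taylor estimate to bound the mass of the kernel window from below. They then apply Hoeffding's inequality three times, to $J$, to the noise and to the bias, and intersect the resulting events. \citet{gyorfi2002} use instead that, given $z_0$, the count $J$ is binomial with some success probability $q(z_0)$. After the bias--variance split they need three further estimates:
\[
\E\Big[\frac{1\{J>0\}}{J}\,\Big|\,z_0\Big]\le\frac{2}{(T+1)q(z_0)},\qquad
(1-q(z_0))^T\le\frac{1}{eTq(z_0)},\qquad
\E\frac1{q(z_0)}=O(h^{-d}).
\]
These come from a binomial summation, a calculus bound and a covering argument, respectively.

\textbf{The present argument.} We replace all three by $\E[1/(J+1)]\le M/(T+1)$, which we prove directly without introducing $q$. The added $1$ stands for the test point. Including it makes the cell counts symmetric in the $T+1$ covariates, so the expectation can be read off from a deterministic sum. It also keeps the reciprocal finite when $J=0$, so the probability of an empty window needs no separate estimate.

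\section{Conclusion}

The generalization bound for predict-then-calibrate follows from the fact that $T+1$ points occupy at most $M$ cells. As in the original theorem, the guarantee concerns a random test covariate and depends polynomially on $1/\delta$. A guarantee at a prescribed covariate loses the symmetry used here. It calls for information about the mass near that covariate, as in \citet{wang2024}.

\appendix

\section{Supplementary for Section~\ref{sec:dro}}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

Recall that $J=\#\{1\le t\le T:K_t>0\}$ and $M=\lceil1/(\rho h)\rceil^d$.

\begin{lemma}\label{lem}
Under Assumptions~\ref{as:data} and~\ref{as:kernel}, $\E[1/(J+1)]\le M/(T+1)$.
\end{lemma}

\begin{proof}
Partition $[0,1]^d$ into $M$ cubes of side at most $\rho h$. For $t=0,\dots,T$, let $N_t$ be the number of indices $j\in\{0,\dots,T\}$ for which $z_j$ lies in the same cube as $z_t$. Every validation covariate in the cube of $z_0$ has a positive kernel value, so $J+1\ge N_0$. The variables $N_0,\dots,N_T$ have the same distribution, and each occupied cube contributes exactly $1$ to $\sum_t1/N_t$. Hence
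\[
\E\frac1{J+1}\le\E\frac1{N_0}=\frac1{T+1}\,\E\sum_{t=0}^T\frac1{N_t}\le\frac M{T+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $Y\coloneqq(\|\hat r-\mu(z_0)\|_2-\beta)^+$. We claim that
\begin{equation}\label{eq:var}
\E[Y^2\mid z_0,\dots,z_T]\le\frac{2\kappa n}{J+1}.
\end{equation}
If $J=0$, then $Y^2\le\|\mu(z_0)\|_2^2\le n$. If $J\ge1$, the weights sum to $1$ and are at most $\kappa/J$. A positive weight $w_t$ forces $\|z_t-z_0\|_2\le\sqrt d\,Rh$, and hence $\|\mu(z_t)-\mu(z_0)\|_2\le\beta$. By the triangle inequality,
\[
Y\le\Big\|\sum_{t=1}^Tw_t\big(r_t-\mu(z_t)\big)\Big\|_2.
\]
Given the covariates, the weights are fixed, and the vectors $r_t-\mu(z_t)$ are independent and centered, with mean squared norm at most $n$. So the left side of \eqref{eq:var} is at most $n\sum_tw_t^2\le\kappa n/J\le2\kappa n/(J+1)$. This proves \eqref{eq:var}, and Lemma~\ref{lem} gives $\E Y^2\le v$.

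With $\hat c\coloneqq\hat f(z_0)+\hat r$, the algorithm minimizes $\hat c^\top x+\varepsilon\|x\|_2$ over $\mathcal{X}$. Since $\mathcal{X}$ lies in the unit ball, $\hat c^\top(\hat x-x^*)\le\varepsilon$ and $\|\hat x-x^*\|_2\le2$. Therefore
\begin{equation}\label{eq:reg}
\Reg=\hat c^\top(\hat x-x^*)+(\mu(z_0)-\hat r)^\top(\hat x-x^*)\le\varepsilon+2(\beta+Y).
\end{equation}
By Markov's inequality, $Y^2\le v/\delta$ with probability at least $1-\delta$, which gives (a). Likewise $\E[Y\mid\Dval]^2\le\E[Y^2\mid\Dval]\le v/\delta$ with probability at least $1-\delta$, which gives (b).
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
Both bandwidths have $\rho h\le1$, so $M\le(2/(\rho h))^d$.

In (a), $1/T=h^{2s+2d}$, so $v\le2\kappa n(2h/\rho)^dh^{2s}\le2\kappa\nu h^{2s}$. The condition on $T$ forces $h\le1/2$, so $T\ge2$ and $\log T>1/2$. As $\kappa$, $\bar p$ and $1/\delta$ are at least $1$,
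\[
\varepsilon^*\le\Big(Ld^{s/2}R^s+\sqrt{2\kappa\nu/\delta}\Big)h^s\le B_\nu/2,
\qquad\text{so}\qquad\varepsilon+2\varepsilon^*\le2B_\nu.
\]
In (b), $1/T=h^{2s+d}$, so $v\le2\kappa n(2/\rho)^dh^{2s}$, and $\varepsilon+2\varepsilon^*\le3\varepsilon^*$. In both cases, apply Proposition~\ref{prop:main}.
\end{proof}

\section{Remarks on the Original Statement}

The proofs above do not depend on this appendix. It settles two points about the wording of the original theorem. Throughout, $h=T^{-1/(2s+2d)}$.

\subsection{Kernels with Arbitrary Support}\label{app:kernel}

Drop Assumption~\ref{as:kernel}(b), and suppose, as \citet{sun2023} do, that $z$ has a continuous density $p$ on $[0,1]^d$. If $S=\{K>0\}$ has Lebesgue measure $|S|=0$, their weights are almost surely undefined. If $|S|>0$, the two inequalities displayed in Corollary~\ref{cor}(a) still hold with probability at least $1-\delta$ for all large $T$.

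Indeed, almost surely $z_0$ is an interior point with $p(z_0)>0$. Given such a point, $J$ is binomial with mean
\[
Th^d\int_Sp(z_0+hu)\,du\sim|S|\,p(z_0)\,h^{-2s-d}.
\]
By Chebyshev's inequality, $Jh^{2s}\to\infty$ in probability given $z_0$, and hence also unconditionally. Neither \eqref{eq:var} nor \eqref{eq:reg} used Assumption~\ref{as:kernel}(b). The former gives
\[
\prob(Y>h^s)\le\E\min\Big\{1,\frac{2\kappa n}{(J+1)h^{2s}}\Big\}\longrightarrow0.
\]
Since $\beta+h^s\le B_\nu/2$ for $T\ge2$, the claim follows from the definition of $Y$ and \eqref{eq:reg}.

\subsection{Dependence on the Number of Variables}\label{app:n}

The only condition linking $T$ and $n$ in the original proof is $T\ge\sqrt{(4n+6)/\delta}$. The following example shows that it does not suffice for the bound $2B_1$.

Take $d=s=L=\bar p=1$, $\delta=1/4$, $\hat f=0$, $K=1_{[-1,1]}$, and $z$ uniform on $[0,1]$. Let $n=\lceil T^{4/3}\rceil$, which meets the condition for large $T$, and let $a=T^{-2/3}$. The $i$-th coordinate of $c$ is $\sigma+\zeta_i-a$, where $\sigma,\zeta_1,\dots,\zeta_n$ are uniform on $[-1/4,1/4]$ and independent of each other and of $z$. Let $\mathcal{X}=\{\lambda\mathbf{1}/\sqrt n:0\le\lambda\le1\}$, where $\mathbf{1}$ is the all-ones vector. All the original assumptions hold for large $T$.

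If $\mathbf{1}^\top\hat r>0$, then $\hat x=0$ whatever the radius, and $\Reg=a\sqrt n\ge1$. Given covariates with $J\ge1$, the quantity $\mathbf{1}^\top\hat r/n+a$ is the average of $J$ i.i.d.\ centered variables, each bounded by $1/2$ and of variance at least $1/48$. By Lemma~\ref{lem}, $J\to\infty$ in probability, while $a\sqrt J\le T^{-1/6}\to0$. The central limit theorem for bounded triangular arrays gives $\prob(\mathbf{1}^\top\hat r>0)\to1/2>\delta$. Since $2B_1\to0$, the bound fails. So $n$ must enter either the constant or a stronger condition on $T$, and Corollary~\ref{cor}(a) provides both versions.

\end{document}
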